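# Partially Subsampled Multiple Instance Learning with High-Dimensional Features: Efficient Estimation and Sharp Dimension Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole-slide images are often analyzed as bags of instances, of which only a few can be labeled. For a Gaussian mixture model with $n$ instances and a fixed feature dimension $p$, Yu, Li, Zhou and Wang (2026) proved that a subsampling-based maximum likelihood estimator is asymptotically normal. They left growing dimension open. We show that their conclusion fails for that estimator once $p$ is of order $\sqrt n$. We then construct a projection-based estimator for which it holds, with the same variance and for every linear combination of the parameters, whenever $p=o(n)$. No estimator can go further. For the mixing probability and the class means, $p$ may far exceed $n$ if the discriminant vector is $s$-sparse and $s\log(ep/s)=o(n)$. Finally, the best asymptotic variance for the mixing probability over all sequential labeling schemes is strictly below that of the original subsampling rule. For $s\ge2$, it is attainable if and only if $s\log(ep/s)=o(n)$.

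## 1. Introduction

A whole-slide image of a lymph node is too large to be processed in one piece. Multiple instance learning treats the slide as a bag of small sub-images, or instances, each represented by a feature vector. The diagnosis of the slide is usually known, whereas instance labels require a pathologist's time. It is therefore important to extract as much information as possible from a limited number of them.

Yu et al. (2026) studied this problem under a two-component Gaussian mixture. Their instance-based, bag-based and subsampling-based maximum likelihood estimators (IMLE, BMLE and SMLE) use all, none and some of the instance labels, respectively. With $n$ instances in total, their Theorem 3 states that
$$\sqrt n\,(\widehat\Theta^{\rm sub}-\Theta)\to_d N\{0,(\Omega^{\rm sub})^{-1}\}.\tag{1}$$
The feature dimension $p$ is fixed in this theorem, although their application has $p=512$ and $q=132{,}353$ parameters. They list high-dimensional features as an open problem and expect overfitting when $q\gg n$.

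Several lines of work are related. For label selection, Setoudehtazangi and McLachlan (2026) showed that optimal rules in fixed-dimensional models have a threshold form and can be implemented in two stages. Fu and Ning (2026) allowed growing dimension in active logistic regression and obtained minimax rates up to logarithms. Their Theorem 3.1 requires a sample size of order at least $p^4$. For inference in high dimensions, Wang et al. (2014) treated sparse symmetric mixtures with known covariance, under a stronger sample size condition than estimation needs. Koltchinskii and Zhilova (2021) efficiently estimated smooth functionals of a single Gaussian distribution when $p\le n^a$ with $a<1$. None of these results determines the dimensions in which the variance in (1) is attainable.

We determine them here. A new estimator satisfies (1) in every direction when $p=o(n)$, that is, when $q=o(n^2)$. It needs no sparsity and no eigenvalue condition, and it is in closed form. This range cannot be enlarged. Under sparsity, the method extends to $p\gg n$ for the mixing probability and the means. We also find the exact condition under which the optimal labeling variance remains attainable.

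The construction builds on known ideas. Reducing a mixture by an estimated projection is a standard route to convergence rates (Doss et al., 2023). Lin and Long (2018) and Lipton, Wang and Smola (2018) used learned scores to estimate proportions. Regressing on an imputed covariate is regression calibration (Carroll et al., 2006), and rescaling an inverse Wishart matrix is classical. What we add is a calibrated pseudo-label that loses no first-order information for any parameter, together with an analysis that requires no convergence rate for the projection.

Section 2 describes the model. Section 3 gives the estimator and the main theorem, and Section 4 studies optimality. Sections 5 and 6 contain concluding remarks and a significance statement. The proofs are in the Appendices.

## 2. The Model

There are $N$ bags of $M$ instances each. Index the instances by $1\le j\le n=NM$, and let $Y_j\in\{0,1\}$ be the label of the bag containing instance $j$. All statements are conditional on the bag labels. The instances are then independent, with
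$$A_j\sim{\rm Bernoulli}(\pi Y_j),\qquad X_j\mid A_j\sim N_p(\mu_{A_j},\Sigma).$$
The instance label $A_j$ in a positive bag is observed only if it is subsampled, which we record as $S_j=1$. Write $n_1=\sum_jY_j$, $\Omega=\Sigma^{-1}$ and $\Theta=(\pi,\mu_1^\top,\mu_0^\top,{\rm vech}(\Omega)^\top)^\top\in\mathbb R^q$. Define
$$d=\mu_1-\mu_0,\qquad\beta=\Omega d,\qquad\Delta^2=d^\top\Omega d,\qquad U=\beta^\top(X-\mu_0)/\Delta .$$
In a positive bag, $U$ has density $f(u)=(1-\pi)\phi(u)+\pi\phi(u-\Delta)$, where $\phi$ is the standard normal density. The posterior probability of $A=1$ there is $\tau(U)$, where $\tau(u)=\pi\phi(u-\Delta)/f(u)$.

A *subsampling rule* is a measurable function $g:\mathbb R\to[0,1]$. Ideally one would subsample with $P(S=1\mid X,Y,A)=Yg(U)$. Yu et al. (2026) use the logistic rule $g(u)=1/(1+e^{-a-\Delta u})$, where $a$ is determined by the subsampling fraction $\gamma=\int gf$.

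The dimension $p$ and the parameter $\Theta$ may change with $n$, subject to the following condition.

**(C1)** $n_1/n\to\alpha\in(0,1)$, and $(\pi,\Delta)$ converges to a point of $(0,1)\times(0,\infty)$.

For independent Bernoulli($\alpha$) bag labels, the first requirement holds almost surely as $N\to\infty$, whatever $M$ is.

Let $\Omega^{\rm sub}$ be the Fisher information in one ideal observation $(Y,X,S,SA)$ with $Y\sim{\rm Bernoulli}(\alpha)$. The subsampling probabilities are held fixed when differentiating. The logistic rule gives the matrix in (1), while $g\equiv0$ and $g\equiv1$ give those of the BMLE and IMLE. For $c\in\mathbb R^q$, write
$$v(c)=c^\top(\Omega^{\rm sub})^{-1}c.$$

## 3. Methodology

### 3.1 Subsampling-based Maximum Likelihood Estimator

We first explain why a different estimator is needed.

**Proposition 1.** *Let $\mu_0=0$, $\mu_1=\Delta e_1$, $\Sigma=I$ and $\eta\sqrt n\le p<n$ for some $\eta>0$. However the labeled instances are chosen, any maximizer of the likelihood satisfies*
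$$\liminf_n P(\widehat\Omega_{pp}>\Omega_{pp})\ge\Phi(\eta/\sqrt2)>1/2,$$
*where $\Phi$ is the standard normal distribution function.*

The proof is in Appendix A. Thus the IMLE, BMLE and SMLE all lose their centered normal limit when $p$ reaches order $\sqrt n$. In the application of Yu et al. (2026), $p/\sqrt n\approx0.33$, whereas $p/n\approx2\times10^{-4}$.

### 3.2 Projection-based Estimator

For any fixed vector $w$, the score $w^\top X$ follows a univariate version of the model with the same $\pi$. If subsampling depends only on this score, the univariate likelihood is exactly correct. An error in $w$ therefore costs some information but causes no misspecification. Our estimator uses this fact in four steps.

**Step 1: pilot and subsampling.** Set aside $n_0$ instances from negative bags and $n_0$ from positive bags. No instance labels are needed for them. Let $\bar X_-$ and $\bar X_+$ be their means, and let $\widehat\Sigma_-$ be the sample covariance of the first group. For a given $s\le p$, let $\widehat w$ maximize $w^\top(\bar X_+-\bar X_-)$ over vectors with at most $s$ nonzero entries and $w^\top\widehat\Sigma_-w=1$. For $s=p$, it is proportional to $\widehat\Sigma_-^{-1}(\bar X_+-\bar X_-)$. Put
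$$T_j=\widehat w^\top(X_j-\bar X_-).$$
The other $n_*=n-2n_0$ instances form the main sample, and $\mathbb P_n$ denotes their average. Subsample them independently with probabilities $Y_j\widehat g(T_j)$, where the rule $\widehat g$ may depend on the pilot.

**Step 2: univariate fit.** Let $\vartheta=(\pi,m_0,m_1,\sigma^2)$ parametrize the model $T\mid A\sim N(m_A,\sigma^2)$, with posterior probability $\tau_\vartheta(T)$. Put $\widetilde A(\vartheta)=SA+Y(1-S)\tau_\vartheta(T)$. The score $\dot\ell(\vartheta)$ is obtained by substituting $\widetilde A(\vartheta)$ for $A$ in
$$\left(\frac{Y(A-\pi)}{\pi(1-\pi)},\ \frac{(1-A)(T-m_0)}{\sigma^2},\ \frac{A(T-m_1)}{\sigma^2},\ \frac{A(T-m_1)^2+(1-A)(T-m_0)^2-\sigma^2}{2\sigma^4}\right)^{\!\top}.\tag2$$
Let $\check m_0$ and $\check\sigma^2$ be the sample mean and variance of $T$ in the negative bags. Let $D_1,D_2$ be the first two sample moments of $T-\check m_0$ in the positive bags, and set
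$$\check m_1=\check m_0+(D_2-\check\sigma^2)/D_1,\qquad\check\pi=D_1^2/(D_2-\check\sigma^2).\tag3$$
Compute $\check\vartheta$ from the main sample and take one Newton step,
$$\widehat\vartheta=\check\vartheta-\{\mathbb P_n\ddot\ell(\check\vartheta)\}^{-1}\mathbb P_n\dot\ell(\check\vartheta).$$

**Step 3: calibration.** Let $\widehat A=\widetilde A(\widehat\vartheta)$, and let $r$ be its least squares residual on $(1,T)$. Define the pseudo-labels
$$A_j^*=\widehat A_j+\widehat\rho\,r_j/\mathbb P_nr^2,\qquad\widehat\rho=\mathbb P_n\widehat A(1-\widehat A).$$
They need not lie in $[0,1]$.

**Step 4: estimation.** Set
$$\widehat\pi=\frac{\mathbb P_nA^*}{\mathbb P_nY},\qquad\widehat\mu_1=\frac{\mathbb P_nA^*X}{\mathbb P_nA^*},\qquad\widehat\mu_0=\frac{\mathbb P_n(1-A^*)X}{\mathbb P_n(1-A^*)}.$$
Let $\widehat C$ be the sample covariance matrix of $(X^\top,A^*)^\top$, with divisor $n_*$. Let $e$ be the last coordinate vector and $\widehat\xi=\mathbb P_nA^*(1-A^*)$. When $p=o(n)$, define $\widehat\Omega$ as the upper left $p\times p$ block of
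$$\big\{(1-p/n_*)^{-1}\widehat C+\widehat\xi\,ee^\top\big\}^{-1}.\tag4$$

We call the resulting $\widehat\Theta^{\rm pro}$ the projection-based estimator. It is assigned an arbitrary value if some step is undefined, an event whose probability will tend to zero. We need two further conditions.

**(C2)** $\beta$ has at most $s$ nonzero entries, $s\log(ep/s)=o(n_0)$, and $n_0=o(n)$.

**(C3)** $\int|\widehat g-g|\phi\to_p0$ for a fixed rule $g$.

**Theorem 1.** *Assume (C1)–(C3), and let $c=c_n\in\mathbb R^q$ be any nonzero deterministic vectors. Then*
$$\frac{\sqrt n\;c^\top(\widehat\Theta^{\rm pro}-\Theta)}{\{c^\top(\Omega^{\rm sub})^{-1}c\}^{1/2}}\to_dN(0,1)$$
*in each of the following cases:*

*(a) $p=o(n)$;*

*(b) $p$ is arbitrary, and $c^\top\Theta$ involves only $\pi$, $\mu_0$ and $\mu_1$.*

The proof is in Appendix B. We make three comments.

First, in case (a), Condition (C2) holds with $s=p$ and $n_0=\lceil\sqrt{np}\rceil$, so no sparsity is assumed. In case (b), a suitable $n_0$ exists whenever $s\log(ep/s)=o(n)$.

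Second, (3) applied to the pilot estimates $\pi$ and $\Delta$ consistently (Lemma 1). Hence the plug-in logistic rule satisfies (C3), and for fixed $p$ we recover the limit law (1). The choice $g\equiv0$ extends the BMLE limit in the same way, without any instance label.

Third, the sequences $\Theta$ and $c$ are arbitrary apart from (C1) and (C2). The normal approximation is therefore uniform over directions and over all positive definite $\Sigma$ compatible with these conditions.

## 4. Optimality Analysis

### 4.1 The Dimension Condition

The condition $p=o(n)$ cannot be relaxed, even if $\beta$ is sparse and every label is known.

**Theorem 2.** *Fix $\pi$, $\Delta$ and $g$. Suppose $p\ge\kappa n$ with $\kappa\in(0,1)$, and let $c^\top\Theta=\Omega_{pp}$. Every estimator based on all features and all labels satisfies*
$$\sup_{L>0}\,\liminf_n\,\sup_\Theta E\min\Big\{\frac{n(\widehat\Omega_{pp}-\Omega_{pp})^2}{v(c)},L\Big\}\ge\frac1{1-\kappa},$$
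*where $\Theta$ ranges over parameters with the given $\pi$ and $\Delta$ and with $\beta=\Delta e_1$.*

The proof, in Appendix C.1, adapts the classical loss of degrees of freedom in linear regression. If the conclusion of Theorem 1(a) held along all such parameter sequences, the left side would be at most one.

### 4.2 The Subsampling Rule and the Sparsity Condition

We next ask whether the variance in (1) can be reduced at the same labeling cost. We take $\pi$ as the target. Fix $(\pi_0,\Delta_0)$ and a budget $\gamma\in(0,1)$. Let $V(g)$ be the value of $v(c)$ for $c^\top\Theta=\pi$ at $(\pi_0,\Delta_0)$. It does not depend on $p$, by (B.2) below. Put
$$V^*=\inf\Big\{V(g):\int gf\le\gamma\Big\}.$$

Let $\mathcal P_n$ consist of all $\Theta$ for which $\beta$ is $s$-sparse and $|\pi-\pi_0|+|\Delta-\Delta_0|\le n^{-1/4}$. A *procedure* sees all features and bag labels. It then queries instances of positive bags one at a time, using earlier answers and independent randomization, and finally reports an estimate $\widehat\pi$. It must satisfy $E\sum_jS_j\le\{\gamma+o(1)\}n_1$ uniformly on $\mathcal P_n$. Its risk is
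$$\mathcal R=\sup_{L>0}\,\limsup_n\,\sup_{\Theta\in\mathcal P_n}E\min\{n(\widehat\pi-\pi)^2,L\}.$$

**Theorem 3.** *Suppose $n_1/n\to\alpha\in(0,1)$ and $2\le s\le p$.*

*(a) The infimum $V^*$ is attained by an almost everywhere unique rule $g^*$, the indicator of a union of at most two bounded intervals. In particular, every logistic rule within the budget has $V(g)>V^*$.*

*(b) Every procedure has $\mathcal R\ge V^*$.*

*(c) Some procedure has $\mathcal R=V^*$ if and only if $s\log(ep/s)=o(n)$. In that case, the projection-based estimator with a plug-in version of $g^*$ does so.*

The proof is in Appendix C.2. The threshold structure behind part (a) is that of Setoudehtazangi and McLachlan (2026), and we include a proof for completeness. The main point is part (c). Without sparsity, it says that $p=o(n)$ is the exact threshold even for the single parameter $\pi$. Beyond the threshold, no labeling scheme can locate the most informative instances accurately enough.

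## 5. Concluding Remarks

Several questions remain. First, our proofs use independent Gaussian instances with a common covariance matrix. Spatial dependence and bag-specific mixing probabilities would need new arguments. Second, the sparse pilot requires a search over supports. Any pilot satisfying the conclusion of Lemma 1 can replace it. Third, Theorem 3 shows that the best risk exceeds $V^*$ when $p$ is proportional to $n$, but does not give its value. Finally, our results are asymptotic, and we have not evaluated the estimator numerically.

## 6. Significance Statement

Features extracted from pathology slides have hundreds of coordinates. At that scale, maximum likelihood can have a bias comparable to its standard error even with millions of sub-images. We give a simple estimator that retains the classical accuracy in every dimension where this is possible. We also identify which sub-images should be labeled to estimate the tumor fraction most precisely.

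## Appendix A. Proof of Proposition 1

Let $a_j\in[0,1]$ be the fitted posterior probabilities at a maximizer, and write $x^{\otimes2}=xx^\top$. The likelihood equations give $\sum a_j(X_j-\widehat\mu_1)=0$, $\sum(1-a_j)(X_j-\widehat\mu_0)=0$ and
$$\widehat\Sigma=n^{-1}\sum_j\{a_j(X_j-\widehat\mu_1)^{\otimes2}+(1-a_j)(X_j-\widehat\mu_0)^{\otimes2}\}\preceq n^{-1}\sum_j(X_j-\bar X)^{\otimes2}.$$
Inverting gives $\widehat\Omega_{pp}\ge n/{\rm RSS}$. Here RSS is the residual sum of squares of the last coordinate on an intercept and the other coordinates. The last coordinate is independent standard normal noise, so ${\rm RSS}\sim\chi^2_{n-p}$. Therefore
$$P(\widehat\Omega_{pp}>1)\ge P\big(\chi^2_{n-\lceil\eta\sqrt n\rceil}<n\big)\to\Phi(\eta/\sqrt2).\qquad\square$$

## Appendix B. Proof of Theorem 1

We use two standard bounds (Davidson and Szarek, 2001). For $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt m$. A standard Gaussian $k$-vector has norm at most $\sqrt k+x$. Each statement fails with probability at most $2e^{-x^2/2}$.

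### B.1 The pilot

An affine change of the features makes $\mu_0=0$, $\mu_1=\Delta e_1$ and $\Sigma=I$. In these *standard coordinates*, $X=(U,Z^\top)^\top$, where $Z$ is standard normal and independent of $(U,A)$.

**Lemma 1.** *In standard coordinates, $T=w_0+w^\top X$ with $|w_0|+\|w-e_1\|\to_p0$. The pilot versions of $\check\pi$ and $\check m_1$ are consistent for $\pi$ and $\Delta$.*

*Proof.* In the original coordinates, write $X=\mu_0+Ad+\varepsilon$. Apply the two bounds to the whitened noise on each of the at most $(ep/s)^s$ supports, with $x^2=\{n_0s\log(ep/s)\}^{1/2}$. By (C2) and a union bound, the averages of $u^\top\varepsilon$, $Au^\top\varepsilon$ and $(u^\top\varepsilon)^2-1$ over either pilot group are $o_p(1)$. This holds uniformly over $s$-sparse $u$ with $u^\top\Sigma u=1$. Hence, uniformly in such $u$,
$$u^\top\widehat\Sigma_-u=1+o_p(1),\qquad u^\top(\bar X_+-\bar X_-)=\pi u^\top d+o_p(1).$$
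Comparison with $u=\beta/\Delta$ gives $\widehat w^\top\Sigma\widehat w\to_p1$ and $\widehat w^\top d\ge\Delta-o_p(1)$. Thus
$$\|w-e_1\|^2=\widehat w^\top\Sigma\widehat w-2\widehat w^\top d/\Delta+1\to_p0.$$
The same uniform bounds give $w_0=o_p(1)$, $D_1=\pi\Delta+o_p(1)$ and $D_2=1+\pi\Delta^2+o_p(1)$. Now use (3). $\square$

Given the scores $T_j$, Steps 2–4 are affine equivariant. Also, $\Theta$ transforms affinely under a change of features. We may therefore work in standard coordinates. By conditioning on the pilot, we may treat $w_0$, $w$ and $\widehat g$ as deterministic, with $w_0\to0$, $\|w-e_1\|\to0$ and $\int|\widehat g-g|\phi\to0$. Since $n_*/n\to1$, we write $n$ for $n_*$ in the rest of this appendix.

Generate an ideal indicator $S^\circ$, with probability $Yg(U)$, from the same uniform variable as $S$. Given $Y=1$, the densities of $T$ and $U$ converge in $L^1$ to the same Gaussian mixture. Hence $E|\widehat g(T)-g(T)|\to0$. Approximating $g$ by bounded continuous functions also gives $E|g(T)-g(U)|\to0$. Consequently,
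$$P(S\ne S^\circ)\to0,\qquad T-U\to0\ \text{ in every }L^m.\tag{B.1}$$

### B.2 The efficient influence function

Write $c^\top\Theta=c_0\pi+a_0^\top\mu_0+a_1^\top\mu_1+{\rm tr}(B\Omega)$ with $B$ symmetric, and put
$$|c|^2=c_0^2+\|a_0\|^2+\|a_1\|^2+\|B\|_F^2.$$
Splitting a feature vector as $(x_1,x_{-1})$, we can parametrize the model by $(\vartheta,\Lambda,\Psi)$, where
$$x_1\mid A\sim N(m_A,\sigma^2),\qquad x_{-1}\mid x_1,A\sim N\{\Lambda(1,x_1,A)^\top,\Psi\},\qquad\Lambda=(\Lambda_0,\Lambda_1,\Lambda_2).$$
We call these the regression parameters. The truth is $\vartheta=(\pi,0,\Delta,1)$, $\Lambda=0$, $\Psi=I$. At this point,
$${\rm d}\mu_k=\begin{pmatrix}{\rm d}m_k\\{\rm d}\Lambda\,(1,k\Delta,k)^\top\end{pmatrix},\qquad{\rm d}\Omega=-\begin{pmatrix}{\rm d}\sigma^2&{\rm d}\Lambda_1^\top\\{\rm d}\Lambda_1&{\rm d}\Psi\end{pmatrix}.$$
This linear map and its inverse are bounded uniformly in $p$. Hence
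$$c^\top{\rm d}\Theta=c_\vartheta^\top{\rm d}\vartheta+{\rm tr}(c_\Lambda^\top{\rm d}\Lambda)-{\rm tr}(B_{ZZ}\,{\rm d}\Psi),\qquad\|c_\vartheta\|^2+\|c_\Lambda\|_F^2+\|B_{ZZ}\|_F^2\asymp|c|^2.$$

Let $\dot\ell^\circ$ and $\widetilde A^\circ$ be the quantities of Step 2 evaluated at $U$, $S^\circ$ and the true $\vartheta$. Put $H^\circ=(1,U,\widetilde A^\circ)^\top$. The ideal scores for $\vartheta$, $\Lambda$ and $\Psi$ are the conditional expectations of the complete-data scores, namely
$$\dot\ell^\circ,\qquad ZH^{\circ\top},\qquad(ZZ^\top-I)/2.$$
They are mutually uncorrelated, because $Z$ is standard normal and independent of $(Y,U,A,S^\circ)$. Let $J=E(\dot\ell^\circ)^{\otimes2}$ and $G=E(H^\circ)^{\otimes2}$, with $Y\sim{\rm Bernoulli}(\alpha)$. Then $v(c)=E\psi_c^2$, where
$$\psi_c=c_\vartheta^\top J^{-1}\dot\ell^\circ+Z^\top c_\Lambda G^{-1}H^\circ-(Z^\top B_{ZZ}Z-{\rm tr}B_{ZZ}).\tag{B.2}$$

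Both $J$ and $G$ have positive definite limits. For $J$ it suffices to take $g=0$, since labels add information. If $h^\top\dot\ell^\circ=0$, the negative bags force $h_2=h_4=0$. The positive bags then give
$$h_1\{\phi(u-\Delta)-\phi(u)\}+h_3\pi(u-\Delta)\phi(u-\Delta)\equiv0,$$
so $h=0$. For $G$, note that $\widetilde A^\circ$ vanishes on negative bags but has positive mean. It is therefore not an affine function of the features.

It follows that
$$v(c)\asymp|c|^2,\qquad E(\psi_c\mid Y)=0,\qquad E(\psi_c^4\mid Y)=O(|c|^4).\tag{B.3}$$
The last bound uses $E(Z^\top BZ-{\rm tr}B)^4\le60\|B\|_F^4$.

### B.3 Bounded dimension

**Lemma 2.** *Suppose the dimension is fixed, and let $\widetilde\Theta$ be the estimator with the factor $1-p/n$ in (4) replaced by one. Then*
$$c^\top(\widetilde\Theta-\Theta)=\mathbb P_n\psi_c+o_p(|c|/\sqrt n).$$
*Moreover, in probability, $\widehat\xi$ converges, $\widehat C$ has a positive definite limit, and $1+\widehat\xi e^\top\widehat C^{-1}e$ has a positive limit.*

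*Proof.* Let the columns of $Q$ be an orthonormal basis of $w^\perp$ converging to $e_2,\dots,e_p$. Then
$$X^\perp:=Q^\top X=b_nA+\epsilon,\qquad b_n=\Delta Q^\top e_1\to0,$$
where $\epsilon$ is standard normal and independent of $(T,A,S)$. In the coordinates $(T,X^\perp)$, the true regression parameters are
$$\vartheta_n=(\pi,\,w_0,\,w_0+\Delta w^\top e_1,\,\|w\|^2),\qquad\Lambda_n=(0,0,b_n),\qquad\Psi=I.$$

*The univariate fit.* The indicator $S$ is independent of $A$ given $(Y,T)$, so the univariate likelihood is correct. Near $\vartheta_n$, the score, $\widetilde A$ and their first two derivatives are bounded by a fixed polynomial in $|T|$. The moment estimator (3) is $\sqrt n$-consistent by the delta method. The information identity and (B.1) give $-\mathbb P_n\ddot\ell(\check\vartheta)=J+o_p(1)$. Taylor expansion now yields
$$\widehat\vartheta-\vartheta_n=J^{-1}\mathbb P_n\dot\ell(\vartheta_n)+o_p(n^{-1/2}),\qquad\mathbb P_n\dot\ell(\widehat\vartheta)=O_p(n^{-1}).\tag{B.4}$$

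*An algebraic identity.* Put $\widehat H=(1,T,\widehat A)^\top$, $\widehat G=\mathbb P_n\widehat H^{\otimes2}=G+o_p(1)$ and $G^+=\widehat G+\widehat\rho e_3e_3^\top$. Let $\widehat\Lambda$ be the least squares coefficient of $X^\perp$ on $\widehat H$. Since $r$ is orthogonal to $(1,T)$ and $\mathbb P_n\widehat Ar=\mathbb P_nr^2$, we have $\mathbb P_n\widehat H(1,T,A^*)=G^+$.

By definition, $\widetilde\Theta$ applies the complete-data maximum likelihood formulas to the second-moment matrix of $(1,T,A^*,X^\perp)$, with $\mathbb P_nA^{*2}$ replaced by $\mathbb P_nA^*$. Since $A^*$ lies in the span of $\widehat H$, that matrix is
$$\begin{pmatrix}G^+&G^+\widehat\Lambda^\top\\\widehat\Lambda G^+&\mathbb P_n(X^\perp)^{\otimes2}\end{pmatrix}.$$
Taking Schur complements shows that the regression parameters of $\widetilde\Theta$ are $(\vartheta^+,\widehat\Lambda,\widehat\Psi)$. Here
$$\widehat\Psi=\mathbb P_n(X^\perp-\widehat\Lambda\widehat H)^{\otimes2}-\widehat\rho\,\widehat\Lambda_2^{\otimes2},$$
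and $\vartheta^+$ is the root of the average of (2) with $A$ frozen at $\widehat A$. At $\widehat\vartheta$, this average is $O_p(n^{-1})$ by (B.4). Solving its four equations in order gives $\vartheta^+=\widehat\vartheta+O_p(n^{-1})$.

*The remaining parameters.* Write $\widetilde A=\widetilde A(\vartheta_n)=E(A\mid Y,T,S,SA)$ and $H=(1,T,\widetilde A)^\top$. Both $(A-\widetilde A)H$ and $(A-\widetilde A)^2-\widetilde A(1-\widetilde A)$ have mean zero given $Y$. Together with $\widehat\vartheta-\vartheta_n=O_p(n^{-1/2})$, this gives
$$\mathbb P_n(A-\widehat A)\widehat H=O_p(n^{-1/2}),\qquad\mathbb P_n(A-\widehat A)^2-\widehat\rho=O_p(n^{-1/2}).$$
The $\epsilon_j$ are independent of all $A_j$ and $\widehat H_j$. Conditional variances therefore give
$$\mathbb P_n\epsilon(\widehat H-H)^\top=o_p(n^{-1/2}),\qquad\mathbb P_n\epsilon(A-\widehat A)=O_p(n^{-1/2}).$$
Substitute $X^\perp-\Lambda_n\widehat H=\epsilon+b_n(A-\widehat A)$ and use $b_n\to0$. We obtain
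$$\widehat\Lambda-\Lambda_n=\mathbb P_n\epsilon H^\top G^{-1}+o_p(n^{-1/2}),$$
$$\widehat\Psi=\mathbb P_n\epsilon^{\otimes2}+b_n^{\otimes2}\{\mathbb P_n(A-\widehat A)^2-\widehat\rho\}+o_p(n^{-1/2})=\mathbb P_n\epsilon^{\otimes2}+o_p(n^{-1/2}).$$

By (B.1), the variables $\dot\ell(\vartheta_n)$, $\epsilon H^\top$ and $\epsilon^{\otimes2}-I$ differ by $o(1)$ in $L^2$ from $\dot\ell^\circ$, $ZH^{\circ\top}$ and $Z^{\otimes2}-I$. All are centered given $Y$, so their averages differ by $o_p(n^{-1/2})$. The change of coordinates from $X$ to $(T,X^\perp)$ tends to the identity. The delta method now gives the stated expansion.

Finally, $A^*$ is a linear combination of $\widehat H$ with convergent coefficients, the last of which is at least one. Thus $\widehat\xi$ and $\widehat C$ converge. The limit of $\widehat C$ is nonsingular because $\widetilde A^\circ$ is not affine in the features. With $\bar A=\mathbb P_nA^*$,
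$$1+\widehat\xi e^\top\widehat C^{-1}e=\frac{\det(\widehat C+\widehat\xi ee^\top)}{\det\widehat C}=\frac{\bar A(1-\bar A)}{\det\widetilde\Omega\,\det\widehat C},$$
which has a positive limit. $\square$

### B.4 Many noise coordinates

**Lemma 3.** *Let $k$ be fixed and $k\le p=o(n)$. Let $W_1,\dots,W_n\in\mathbb R^{k+1}$ have a sample covariance $C$ with a positive definite limit in probability. Let $Z_1,\dots,Z_n$ be independent $N(0,I_{p-k})$ vectors, independent of all the $W_j$. Let $K$ be $1-p/n$ times the inverse sample covariance of $(W,Z)$. Then, for deterministic symmetric matrices $B$,*

*(i) $K_{WW}=C^{-1}+O_p(\sqrt p/n)$;*

*(ii) ${\rm tr}\{B(K_{ZZ}-I)\}=-\mathbb P_n(Z^\top BZ-{\rm tr}B)+O_p(\|B\|_F\sqrt p/n)$;*

*(iii) $K_{WZ}BK_{ZW}=O_p(\|B\|_F\sqrt p/n)$.*

*Proof.* The case $p=k$ is trivial. Otherwise, regress $Z$ on $(1,W)$. The slope matrix is $n^{-1/2}\Xi C^{-1/2}$, where $\Xi$ is a $(p-k)\times(k+1)$ standard Gaussian matrix. The residual scatter $\mathcal W$ is standard Wishart with $\nu=n-k-2$ degrees of freedom. The matrices $\Xi$, $\mathcal W$ and $C$ are independent, and $\|\mathcal W^{-1}\|_{\rm op}=O_p(1/n)$. Block inversion gives
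$$K_{WW}=(1-p/n)\,C^{-1/2}(I+\Xi^\top\mathcal W^{-1}\Xi)C^{-1/2},$$
$$K_{ZW}=-(1-p/n)\sqrt n\,\mathcal W^{-1}\Xi C^{-1/2},\qquad K_{ZZ}=(n-p)\mathcal W^{-1}.$$
Put $\nu_0=n-p-3$. The inverse Wishart moments (von Rosen, 1988) are
$$E\mathcal W^{-1}=I/\nu_0,\qquad{\rm var}\{{\rm tr}(B\mathcal W^{-1})\}=\frac{2({\rm tr}B)^2+2\nu_0\|B\|_F^2}{(\nu_0+1)\nu_0^2(\nu_0-2)}.\tag{B.5}$$
For a symmetric matrix $B'$ independent of $\Xi$, conditional means and variances give
$$\Xi^\top B'\Xi=({\rm tr}B')I+O_p(\|B'\|_F).\tag{B.6}$$

For (i), these formulas yield $\Xi^\top\mathcal W^{-1}\Xi=\{(p-k)/\nu_0\}I+O_p(\sqrt p/n)$. It remains to note that $(1-p/n)\{1+(p-k)/\nu_0\}=1+O(1/n)$.

For (iii), apply (B.6) to $B'=\mathcal W^{-1}B\mathcal W^{-1}$. Here $\|B'\|_F=O_p(\|B\|_F/n^2)$ and $|{\rm tr}B'|\le\sqrt p\|B'\|_F$.

For (ii), consider the Wishart law with scale $(I+tB)^{-1}$, under which $E\,{\rm tr}(B\mathcal W^{-1})={\rm tr}\{B(I+tB)\}/\nu_0$. Differentiating at $t=0$ gives
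$${\rm cov}\{{\rm tr}(B\mathcal W^{-1}),{\rm tr}(B\mathcal W)\}=-2\|B\|_F^2/\nu_0.$$
Also ${\rm var}\{{\rm tr}(B\mathcal W)\}=2\nu\|B\|_F^2$. Hence ${\rm tr}\{B(\nu_0\mathcal W^{-1}-I)\}+{\rm tr}\{B(\mathcal W/\nu-I)\}$ has mean zero and variance
$$\frac{2({\rm tr}B)^2+2\nu_0\|B\|_F^2}{(\nu_0+1)(\nu_0-2)}-\frac{2\|B\|_F^2}{\nu}=O(p\|B\|_F^2/n^2).$$
Replacing $\nu_0$ by $n-p$ costs $O_p(\sqrt p\|B\|_F/n)$, by (B.5). Finally, $\sum_jZ_j^{\otimes2}-\mathcal W$ is standard Wishart with $k+2$ degrees of freedom. Replacing $\mathcal W/\nu$ by $\mathbb P_nZ^{\otimes2}$ therefore costs $O_p(\|B\|_F/n)$. $\square$

### B.5 Completion of the proof

Let $\mathcal V_0={\rm span}(e_1,w)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V_0^\perp$. Split $c=c'+c''$, where $c''^\top\Theta={\rm tr}(\Pi B\Pi\,\Omega)$. Then $|c'|,|c''|\le|c|$. The vectors and the matrix defining $c'$ are supported on
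$$\mathcal V={\rm span}(e_1,w,a_0,a_1,Be_1,Bw).$$
This space has dimension at most six. By passing to subsequences, we may assume that $\mathcal V$ and $\mathcal V_0$ have constant dimensions.

Take an orthonormal basis of $\mathcal V$ beginning with $e_1$. The coordinates $X_{\mathcal V}$ follow our model in fixed dimension, and they produce the same $T_j$, $S_j$ and $A_j^*$. The coordinates in $\mathcal V^\perp$ are standard normal and independent of all these variables. The same statements hold for $\mathcal V_0$.

The estimator $\widehat\pi$ and the $\mathcal V$-components of $\widehat\mu_0,\widehat\mu_1$ are exactly those computed from $X_{\mathcal V}$. Formula (B.2) for $c'$ is also the same in the full and the reduced model. In case (b) we have $B=0$, so Lemma 2 gives
$$c^\top(\widehat\Theta^{\rm pro}-\Theta)=\mathbb P_n\psi_c+o_p(|c|/\sqrt n).\tag{B.7}$$

In case (a), put $K=(1-p/n)\widehat C^{-1}$, and index its last coordinate by $*$. The Sherman–Morrison formula turns (4) into
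$$\widehat\Omega=K_{XX}-\frac{\widehat\xi}{1+\widehat\xi K_{**}}K_{X*}K_{*X}.\tag{B.8}$$
Apply Lemma 3(i) with $W=(X_{\mathcal V},A^*)$, and note that $\sqrt p/n=o(n^{-1/2})$. By Lemma 2, the denominator in (B.8) has a positive limit. Hence the $\mathcal V$-block of $\widehat\Omega$ is within $o_p(n^{-1/2})$ of the estimator $\widetilde\Omega$ computed from $X_{\mathcal V}$. Lemma 2 then proves (B.7) for $c'$.

Next apply Lemma 3(ii) and (iii) with $W=(X_{\mathcal V_0},A^*)$. By (B.8),
$${\rm tr}\{\Pi B\Pi(\widehat\Omega-I)\}=-\mathbb P_n\{X^\top\Pi B\Pi X-{\rm tr}(\Pi B\Pi)\}+o_p(|c|/\sqrt n).$$
Since $\Pi e_1=0$, the leading term is $\mathbb P_n\psi_{c''}$. As $\psi_c$ is linear in $c$, (B.7) holds in case (a) as well.

By (B.3) and $\mathbb P_nY\to\alpha$, the variance of $\sqrt n\,\mathbb P_n\psi_c$ is $v(c)\{1+o(1)\}$. The fourth-moment bound in (B.3) verifies Lyapunov's condition, and the theorem follows. $\square$

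## Appendix C. Proofs of the Optimality Results

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk in a smooth one-parameter family from below. The bound is the reciprocal of the average Fisher information plus the information of the prior. The squared-cosine prior on $[-a,a]$ has information less than $10/a^2$.

Take $a=L/\sqrt n$, and suppose the Fisher information is at most $nI_0$ for $|t|\le a$. Clipping an estimator to $[-a,a]$ cannot increase its error, and it makes the error at most $2a$. Hence every estimator satisfies
$$\sup_{|t|\le L/\sqrt n}E_t\min\{n(\widehat t-t)^2,4L^2\}\ge(I_0+10/L^2)^{-1}.\tag{C.1}$$

### C.1 Proof of Theorem 2

Let $k=\lfloor\kappa n\rfloor-2$. Take the first $p-1$ coordinates in standard form, and let the last be
$$b^\top X_{2:k+1}+\theta^{-1/2}\varepsilon,$$
where $\varepsilon$ is independent standard normal and $\theta=1+t$. Then $\beta=\Delta e_1$ and $\Omega_{pp}=\theta$. In standard coordinates the target has $B=\theta e_pe_p^\top$, so $v(c)=2\theta^2$ by (B.2).

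Give $b$ the prior $N(0,\varsigma^2I)$, and let $\mathbb X$ be the $n\times k$ regressor matrix. Given all other data, the vector of last coordinates is $N(0,\theta^{-1}I+\varsigma^2\mathbb X\mathbb X^\top)$. If $l_1,\dots,l_n$ are the eigenvalues of $\mathbb X\mathbb X^\top$, the information for $\theta$ is
$$\frac1{2\theta^2}E\sum_{i=1}^n(1+\theta\varsigma^2l_i)^{-2}.$$
For $\varsigma=\varsigma_n$ large enough, this is at most $(n-k+1)/(2\theta^2)$ for all $\theta\ge1/2$. Apply (C.1) with $I_0=(1-\kappa)/2+o(1)$. The supremum over $b$ dominates the prior average. Dividing by $v(c)\to2$ and letting $L\to\infty$ completes the proof. $\square$

### C.2 Proof of Theorem 3

**Part (a).** Let $\vartheta_0=(\pi_0,0,\Delta_0,1)$. In a positive bag, the difference between (2) at $A=1$ and at $A=0$ is
$$\delta(u)=\Big(\frac1{\pi_0(1-\pi_0)},\,-u,\,u-\Delta_0,\,\frac{\Delta_0^2}2-\Delta_0u\Big)^{\!\top}.$$
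Observing a label adds $(A-\tau)\delta$ to the score. Therefore
$$J(g)=J(0)+\alpha\int g\,\tau(1-\tau)\,\delta\delta^\top f,\qquad\frac1{V(g)}=\frac1{\{J(g)^{-1}\}_{11}}=\min_{h_1=1}h^\top J(g)h.$$
The feasible rules form a convex weak-* compact set on which $J$ is continuous. Hence a minimizer $g^*$ exists. Put
$$h=J(g^*)^{-1}e_1/V^*,\qquad\omega=\tau(1-\tau)(h^\top\delta)^2.$$
Then $h_1=1$ and $h^\top J(g^*)h=1/V^*$. Differentiating $V$ along segments from $g^*$ shows that $g^*$ maximizes $\int g\omega f$ among feasible rules.

The affine function $h^\top\delta$ is not identically zero. Otherwise $J(1)h=J(g^*)h=e_1/V^*$. Since $J(1)$ is diagonal, this would force $h=e_1$, whereas $e_1^\top\delta\ne0$.

Thus $\omega$ is analytic, has at most one zero, and vanishes at infinity. Its level sets are null, so some $\lambda>0$ satisfies $\int_{\omega>\lambda}f=\gamma$. By the Neyman–Pearson lemma, $1\{\omega>\lambda\}$ is the unique maximizer of $\int g\omega f$, and so it equals $g^*$. Any other feasible rule satisfies $1/V(g)\le h^\top J(g)h<1/V^*$. Finally, $\log\omega$ is concave on each of the at most two intervals where $\omega>0$. This gives the stated form of $g^*$.

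**Sufficiency in part (c).** We first show that $g^*$ depends continuously on $(\alpha,\pi_0,\Delta_0)$ in $L^1(\phi)$. Take a convergent sequence of parameters, with densities $f_k$ and optimal rules $g_k^*$. Every weak-* limit point of $g_k^*$ is feasible in the limit, and the information matrices converge along with it. Comparison with the feasible rules $g^*\min(1,\gamma/\int g^*f_k)$ shows that the limit point is optimal. It therefore equals $g^*$. Weak-* convergence of $[0,1]$-valued functions to an indicator implies convergence in $L^1(\phi)$.

By Lemma 1, the optimal rule computed from $n_1/n$ and the pilot estimates satisfies (C3). By (B.1), it meets the budget along every sequence in $\mathcal P_n$. Theorem 1(b) gives $\sqrt n(\widehat\pi-\pi)\to_dN(0,V^*)$ along every such sequence. Hence $\mathcal R=V^*$.

**Part (b).** Let $\mathcal B$ be a finite set of $(s-1)$-sparse vectors in $\mathbb R^{p-1}$, and draw $b$ uniformly from it. For $|t|\le L/\sqrt n$, let $T_j$ follow the univariate model with parameter $\vartheta_0+th$. Set
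$$X_j=(T_j+b^\top Z_j,\ Z_j^\top)^\top,$$
with independent standard normal vectors $Z_j$. Here $\pi=\pi_0+t$, $\Delta=\Delta_0+O(|t|)$, and $\beta$ is proportional to $(1,-b^\top)^\top$. These parameters lie in $\mathcal P_n$ for large $n$.

Run the procedure, and reveal $b$ only after all labels have been chosen. The selection probabilities contribute a likelihood factor free of $t$. The score for $t$ is therefore the feature score plus
$$\sum_jS_j\{A_j-\tau_t(T_j)\}\,h^\top\delta_t(T_j),$$
where the subscript $t$ means evaluation at $\vartheta_0+th$. Given $b$ and the features, this sum is a martingale in the order of the queries. Moreover, $\tau_t(1-\tau_t)(h^\top\delta_t)^2\to\omega$ uniformly on $\mathbb R$. Hence the information is
$$I_n(t)=n\,h^\top J(0)h+\sum_jE\,S_j\omega(T_j)+o(n),$$
uniformly in $t$. Now use the pointwise identity
$$S\omega=\lambda S+(\omega-\lambda)_+-|\omega-\lambda|\,1\{S\ne g^*\}.$$
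Together with the budget and $\lambda\gamma+\int(\omega-\lambda)_+f=\int g^*\omega f$, it gives
$$I_n(t)\le\frac n{V^*}+o(n)-\sum_{j:Y_j=1}E\big[|\omega(T_j)-\lambda|\,1\{S_j\ne g^*(T_j)\}\big].\tag{C.2}$$
Taking $\mathcal B=\{0\}$ and applying (C.1) proves part (b).

**Necessity in part (c).** Pass to a subsequence on which $s\log(ep/s)\ge\kappa n$ for some $\kappa>0$. We choose $\mathcal B$ so that the sum in (C.2) is of order $n$. The idea is that nearly optimal selections would reveal $b$, which Fano's inequality forbids.

There is a universal $c_0>0$ with the following property. For $1\le k\le m$, the unit ball of $\mathbb R^m$ contains at least $\exp\{c_0k\log(em/k)\}$ vectors that are $k$-sparse and $1/2$-separated. For $k>m/4$, this follows from a volume bound in $\mathbb R^k$. For $k\le m/4$, it follows from Lemma 4.10 of Massart (2007). That lemma gives at least $(m/k)^{0.233k}$ binary vectors of weight $k$ with pairwise Hamming distances above $k/2$.

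Take $k=s-1$ and $m=p-1$, so that $k\log(em/k)\ge\kappa n/2$. For any sufficiently small fixed $\varepsilon>0$, we obtain a set $\mathcal B$ with
$$|\mathcal B|=\lceil e^{16\varepsilon^2n}\rceil,\qquad\varepsilon/2\le\|b-b'\|\le2\varepsilon\quad(b\ne b').$$
Fix $t$. Even with all labels observed, the Kullback–Leibler divergence between $b$ and $b'$ is $n\|b-b'\|^2/(2\sigma_t^2)\le4n\varepsilon^2$. By Fano's inequality, every estimator of $b$ errs with probability at least
$$1-\frac{4n\varepsilon^2+\log2}{\log|\mathcal B|}\ge\frac23$$
for large $n$.

For each candidate $b'$, define the observable pattern
$$\chi(b')=\big(g^*(X_{j1}-b'^\top Z_j)\big)_{j:Y_j=1}.$$
Under $b$, its entries are $g^*(T_j+\nu\zeta_j)$, where $\nu=\|b-b'\|$ and the $\zeta_j$ are standard normal and independent of the $T_j$. Let $u_0$ be the right endpoint of the support of $g^*$. For small $\varepsilon$, the $j$th entries of $\chi(b)$ and $\chi(b')$ differ whenever $T_j\in(u_0-\nu,u_0)$ and $\zeta_j>1$. These events are independent across $j$. Each has probability at least $c_1\varepsilon$, where $c_1>0$ does not depend on $\varepsilon$, $t$ or $n$.

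By Chernoff's bound, all patterns with $b'\ne b$ lie at Hamming distance more than $c_1\varepsilon n_1/2$ from $\chi(b)$, except with probability at most
$$|\mathcal B|\exp(-c_1\varepsilon n_1/8).$$
This tends to zero if $\varepsilon<c_1\alpha/128$, which we now assume.

Estimate $b$ by the candidate whose pattern is nearest to the selection vector $(S_j)_{j:Y_j=1}$. Outside the exceptional event, an error requires at least $c_1\varepsilon n_1/4$ disagreements between the selections and $\chi(b)$. By Fano's bound, this many disagreements occur with probability at least $1/2$ for large $n$. Thus
$$\sum_{j:Y_j=1}P\{S_j\ne g^*(T_j)\}\ge c_1\varepsilon n_1/8.$$
The set $\{\omega=\lambda\}$ is null. Hence there is $\eta>0$ such that $P\{|\omega(T_j)-\lambda|\le\eta\}\le c_1\varepsilon/16$ for large $n$, uniformly in $t$. The sum in (C.2) is then at least $\eta c_1\varepsilon n_1/16$. Applying (C.1) and letting $L\to\infty$ gives
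$$\mathcal R\ge\Big(\frac1{V^*}-\frac{\alpha\eta c_1\varepsilon}{16}\Big)^{-1}>V^*.\qquad\square$$
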